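# Optimal Approximation Ratios for Scalable Planning in Transition-Dependent Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-agent Markov decision processes (MMDPs) with submodular rewards model coverage, tracking and monitoring by teams of agents. Their joint state and action spaces are exponentially large, so practical planners compute one local policy per agent. Sahabandu, Niu, Clark and Poovendran studied MMDPs in which the other agents can shift each agent's transition law by at most $\delta$. They obtained half the value of the best local policy, less an additive error that grows with the number of agents. We give a purely multiplicative guarantee that does not depend on the number of agents. A polynomial-time algorithm finds local policies with approximation ratio $1-\exp\left(-\frac{1-\kappa\delta}{1+\kappa\delta}\right)-\epsilon$ against the best centralized policy, where $\kappa$ is a sensitivity parameter of a single agent. We prove that no algorithm with polynomially many queries achieves a better ratio. When the dependence is bounded in relative terms, we also remove all dependence on mixing rates.

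## I. Introduction

Many cooperative planning problems are MMDPs in which the reward has diminishing returns across agents. Exact planning takes time exponential in the number $m$ of agents. If the agents move independently, local policies with a constant approximation ratio can be computed efficiently [3], [4].

Agents that share a workspace, however, affect each other's motion. Sahabandu et al. [1] measured this effect by a total variation parameter $\delta$. Their main result [1, Theorem 2] states that the output $\hat\pi$ of a local search satisfies
$$J(\pi^{\rm loc})\le 4R_{\max}\bar\lambda m\delta+(1+m\epsilon)\hat J(\hat\pi)+J(\hat\pi).\tag{1}$$
Here $J$ is the average reward, $\hat J$ is the average reward in a transition-independent surrogate, $\pi^{\rm loc}$ is the best local policy, and $\bar\lambda\ge 1/2$ is a condition number of the joint chain. As $\epsilon\to0$, this bound and [1, Lemma 6] give
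$$J(\hat\pi)\ge\tfrac12J(\pi^{\rm loc})-3R_{\max}\bar\lambda m\delta.\tag{2}$$
Both bounds are vacuous once $m\ge1/(2\delta)$, so they say nothing about large teams at a fixed level of coupling.

In this paper, we determine the best ratio that can be guaranteed for teams of any size. Let $J^*$ be the optimal centralized value, and put
$$\alpha(\beta)=1-\exp\Big(-\frac{1-\beta}{1+\beta}\Big).$$
Our contributions are as follows.

- We compute deterministic local policies of expected value at least $(\alpha(\kappa\delta)-\epsilon)J^*$ whenever $\kappa\delta<1$. The parameter $\kappa$ depends only on single-agent chains. We have $\alpha(\kappa\delta)>1/2$ for $\kappa\delta\le0.18$, whatever the value of $m$.
- We prove that $\alpha(\kappa\delta)$ is optimal for every $\kappa\ge3$ and $0<\delta\le1/\kappa$. In particular, no positive ratio is achievable at $\kappa\delta=1$.
- If each agent has at most $n$ states and its transition probabilities vary by a relative amount $\rho<1/(16n^3)$, we obtain the ratio $\alpha(16n^3\rho)-\epsilon$, however slowly the chains mix.
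- With no restriction on $\kappa\delta$, we obtain $(1-1/e-\epsilon)J^*-2R_{\max}\bar\lambda m\delta$. This improves the factor, the benchmark and the error term of (2).

Section II reviews related work, and Section III collects background. Section IV gives the model and the algorithm. Section V proves the guarantees, Section VI gives worst-case examples, and Section VII concludes.

## II. Related Work

Transition independence was studied by Becker et al. [2] and combined with submodular rewards by Kumar et al. [3]. Chen et al. [4] proved a $1/2$-approximation against centralized policies over a finite horizon. Zolfimoselo et al. [5] extended that result to trajectory rewards. These guarantees require independent transitions. The closest result we know for dependent transitions is (1).

Our algorithm is the continuous greedy method of Calinescu et al. [6]. Asadpour and Nazerzadeh [7] used this method to compare nonadaptive and adaptive policies, and Wang et al. [8] ran it on the occupancy measures of an MDP. Extensions that sample one element per agent appear in [9], [10]. The factor $1-1/e$ at $\delta=0$ follows by combining these ideas. Our contribution is the analysis under dependence and the matching lower bound. The reward function in that lower bound adapts the hidden-optimum technique of Mirrokni et al. [11].

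The analysis in [1] applies Seneta's perturbation bound [12] to the joint chain. We instead use entrywise bounds for single agents. Cho and Meyer [13] gave such bounds in terms of hitting times. O'Cinneide [14] showed that a fixed relative perturbation $\rho$ changes stationary probabilities by a factor $1+O(n\rho)$. In our setting the perturbation varies with time, which leads to the stability questions raised by Saloff-Coste and Zúñiga [15]. We also use the lower transition operators of imprecise Markov chains [16]. The Appendix draws on the invariant polygons of Dmitriev and Dynkin [17] and on the idea of bounding peak gain by frequency response, as in Boyd and Doyle [18].

## III. Background and Preliminaries

### A. Perturbations of Markov Chains

A finite stochastic matrix is *ergodic* if it is irreducible and aperiodic. Write $\operatorname{osc}(g)=\max g-\min g$. Probability vectors $p,p'$ satisfy
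$$|(p-p')g|\le\|p-p'\|_{TV}\operatorname{osc}(g).\tag{3}$$
Square matrices satisfy
$$Q_1\cdots Q_t-Q^t=\sum_{k=1}^tQ_1\cdots Q_{k-1}(Q_k-Q)Q^{t-k}.\tag{4}$$

Let $Q$ be ergodic with stationary distribution $q$. The *sensitivity* of a state $x$ is
$$\kappa(Q,x)=\frac1{q(x)}\sum_{t\ge0}\operatorname{osc}\big(Q^t(\cdot,x)\big)<\infty .$$
Let $\Lambda_1(B)=\frac12\max_{y,y'}\sum_z|B(y,z)-B(y',z)|$ be the ergodicity coefficient. If $\Lambda_1(Q)<1$, then $\kappa(Q,x)\le1/\big(q(x)(1-\Lambda_1(Q))\big)$.

**Lemma 1 ([12]).** Let $Z^\#$ be the group inverse of $I-Q$, and let $\tilde q$ be a stationary distribution of a stochastic matrix $\tilde Q$. Then
$$\|\tilde q-q\|_{TV}\le\Lambda_1(Z^\#)\max_y\|\tilde Q(y,\cdot)-Q(y,\cdot)\|_{TV}.$$

This follows from the identity $\tilde q-q=\tilde q(\tilde Q-Q)Z^\#$, which does not require $\tilde Q$ to be ergodic.

### B. Background on Submodularity

Let $V$ be the disjoint union of finite blocks $V_1,\dots,V_m$. Let $f:2^V\to\mathbb R$ satisfy $f(\emptyset)=0$, and write $f(e\mid X)=f(X\cup\{e\})-f(X)$ and $f(e)=f(\{e\})$. We assume that $f$ is monotone and submodular, that is, $f(e\mid X)$ is nonnegative and nonincreasing in $X$.

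Let $D=\{u\in\mathbb R_+^V:\sum_{e\in V_i}u_e\le1\text{ for all }i\}$. For $u\in D$, the random set $Y(u)$ takes at most one element from each block, independently across blocks, and contains $e$ with probability $u_e$. Put $G(u)=\mathbf Ef(Y(u))$. The following properties are standard (cf. [6], [9], [10]).

**Lemma 2.** Let $u\in D$.

(a) $G$ is affine in each block, and $\partial_eG(u)=\mathbf Ef(e\mid Y(u)\setminus V_i)\in[0,f(e)]$ for $e\in V_i$.

(b) $G(cu)\ge cG(u)$ for $c\in[0,1]$.

(c) Every random set $X$ satisfies $\mathbf Ef(X)\le G(u)+\sum_e\Pr(e\in X)\,\partial_eG(u)$.

(d) If $h\ge0$ and $v,u+hv\in D$, then $\partial_eG(u+hv)\ge\partial_eG(u)-mhf(e)$.

*Proof:* For (a), condition on the other blocks. Submodularity makes all second partial derivatives nonpositive, so $G$ is concave along nonnegative directions. This gives (b). For (c), take $Y=Y(u)$ independent of $X$. Then use $f(X)\le f(Y)+\sum_{e\in X}f(e\mid Y)$ and $f(e\mid Y)\le f(e\mid Y\setminus V_i)$. For (d), couple $Y(u)$ and $Y(u+hv)$ so that they differ with probability at most $mh$, and use (a). ∎

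## IV. Problem Formulation and Proposed Algorithm

### A. System Model and Problem Formulation

The MMDP is $\mathcal M=(S,A,P,R)$, with finite spaces $S=\prod_iS_i$ and $A=\prod_iA_i$ and a fixed initial state. Put $n=\max_i|S_i|$. As in the local MDPs and the surrogate model of [1], there is no separate environment coordinate.

Let $V_i=\{i\}\times S_i\times A_i$. The reward is
$$R(s,a)=f(\{(i,s_i,a_i):1\le i\le m\}),$$
where $f$ is as in Section III-B and is given by a value oracle. Put $R_{\max}=\max R$. This is the reward model of [4], with agent labels allowed, and it includes the multi-robot coverage reward of [1].

The assumption in [1] is worded as submodularity in the actions for each fixed state. Read literally, that wording admits the indicator of a single hidden joint state. For such a reward, polynomially many queries cannot secure a constant ratio even when $\delta=0$. We therefore use the set-function form above.

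For a policy $\pi$, let
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbf ER(s^t,a^t).$$
For stationary policies this is a limit. Let $J^*$ be the supremum of $J$ over all centralized, randomized, history-dependent policies. A *local* policy chooses each $a_i$ as a function of $s_i$ alone, possibly with independent randomization.

The *conditional laws* of agent $i$ at $(y,a)\in S_i\times A_i$ are the laws of $s_i^{t+1}$ given $(s^t,a^t,s_{-i}^{t+1})$, over all possible values with $(s_i^t,a_i^t)=(y,a)$. As in [1], the planner is given a *reference kernel* $\hat P_i(y,a,\cdot)$ that is an average of these laws. One choice is the transition law of agent $i$ for one fixed configuration of the other agents.

**Definition 1 ([1]).** $\mathcal M$ is *$\delta$-dependent* if any two conditional laws of an agent at the same $(y,a)$ are within total variation distance $\delta$.

**Definition 2.** $\mathcal M$ is *relatively $\rho$-dependent* if every conditional law $p$ of each agent $i$ at each $(y,a)$ satisfies $|p(z)-\hat P_i(y,a,z)|\le\rho\hat P_i(y,a,z)$ for all $z$.

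A local policy $\sigma$ of agent $i$ induces a matrix $Q^\sigma$ on $S_i$ under $\hat P_i$. We assume that $Q^\sigma$ is ergodic for every deterministic $\sigma$, and hence for every randomized $\sigma$. Let $q^\sigma$ be its stationary distribution.

Call $x\in S_i$ *active* if $f((i,x,a))>0$ for some $a$. By Lemma 2(a), $G$ does not depend on the coordinates of inactive states. Define
$$\kappa=\max\{\kappa(Q^\sigma,x):\ i\le m,\ \sigma\text{ a deterministic policy of agent }i,\ x\in S_i\text{ active}\}.$$
Adding more agents of the same types does not change $\kappa$.

**Definition 3.** A number $\beta\in[0,1)$ is *admissible* if one of the following holds:

- (A) $\mathcal M$ is $\delta$-dependent and $\beta\ge\kappa\delta$.
- (B) $\mathcal M$ is relatively $\rho$-dependent and $\beta\ge16n^3\rho$.

In case (A), let $\mathcal U_i(y,a)$ be the set of distributions within total variation distance $\delta$ of $\hat P_i(y,a,\cdot)$. In case (B), let it be the set of distributions satisfying the inequalities of Definition 2. In both cases $\mathcal U_i(y,a)$ is compact and convex, and it contains the reference law and every conditional law.

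### B. Proposed Algorithm

The occupancy vector of a policy $\sigma$ of agent $i$ is $\omega^\sigma(i,y,a)=q^\sigma(y)\sigma(a\mid y)$. These vectors form the polytope
$$\Omega_i=\Big\{\omega\in\mathbb R_+^{V_i}:\ \sum_e\omega_e=1,\ \ \sum_a\omega(i,z,a)=\sum_{y,a}\omega(i,y,a)\hat P_i(y,a,z)\ \ \forall z\Big\}.$$
Its vertices correspond to deterministic policies [19, Section 8.8]. Put $\Omega=\prod_i\Omega_i$, and write $\omega^\pi\in\Omega$ for the occupancy vector of a local policy $\pi=(\pi_1,\dots,\pi_m)$.

**Algorithm 1** (inputs: $\hat P_1,\dots,\hat P_m$, $f$, and parameters $\epsilon,b\in(0,1]$).

1. Set $K=\lceil m^2/\epsilon\rceil$, $N=\lceil8m^2\epsilon^{-2}\ln(2|V|)\rceil$, $h=b/K$ and $u^0=0$.
2. For $k=1,\dots,K$:
   - Draw $N$ independent copies of $Y=Y(u^{k-1})$. For $e\in V_i$, let $\tilde w_e$ be the sample mean of $f(e\mid Y\setminus V_i)$.
   - For each $i$, find a deterministic optimal policy $\pi_i^k$ of the local MDP $(S_i,A_i,\hat P_i,\tilde w)$.
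   - Set $u^k=u^{k-1}+h\,\omega^{\pi^k}$.
3. Draw $k_1,\dots,k_m$ independently and uniformly from $\{1,\dots,K\}$. Return $\hat\pi=(\pi_1^{k_1},\dots,\pi_m^{k_m})$.

The algorithm solves $mK$ single-agent linear programs and makes $O(KN|V|)$ calls to $f$. Its running time is polynomial in the size of the local models and in $1/\epsilon$.

## V. Optimality Analysis

The analysis has three stages. First, we bound how far the other agents can move the state probabilities of one agent. Second, we turn these bounds into lower and upper bounds on the team reward. Third, we show that Algorithm 1 connects the two bounds. The second stage never compares the joint law with a product law in total variation, which is the step that introduces the factor $m$ in (1).

We begin with the estimate needed for case (B). Its proof is in the Appendix.

**Lemma 3.** Let $Q$ be ergodic on at most $n$ states, with stationary distribution $q$. For every state $x$,
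$$\sum_{t\ge0}\sum_{y,z}q(y)Q(y,z)\,\big|Q^t(z,x)-Q^{t+1}(y,x)\big|\le8n^3q(x).$$

**Lemma 4.** Let $Q$ be as in Lemma 3, and let $16n^3\rho\le\beta<1$. Let $Q_1,Q_2,\dots$ be stochastic matrices with $|Q_k-Q|\le\rho Q$ entrywise. Then, for all $x,y$,
$$|(Q_1\cdots Q_t)(y,x)-q(x)|\le\beta q(x)+o(1)\qquad(t\to\infty),$$
uniformly over such sequences.

*Proof:* Put $\mu_t=qQ_1\cdots Q_t$. The rows of $Q_k-Q$ sum to zero, so (4) gives
$$\mu_t(x)-q(x)=\sum_{k=1}^t\sum_{y,z}\mu_{k-1}(y)(Q_k-Q)(y,z)\big[Q^{t-k}(z,x)-Q^{t-k+1}(y,x)\big].$$
If $\mu_0,\dots,\mu_{t-1}\le2q$, then Lemma 3 yields $|\mu_t-q|\le16n^3\rho\,q\le\beta q$, and hence $\mu_t\le2q$. By induction, $|\mu_t-q|\le\beta q$ for all $t$.

Choose $t_0$ with $Q^{t_0}>0$. Every product of $t_0$ consecutive factors dominates $(1-\rho)^{t_0}Q^{t_0}$. Therefore $\Lambda_1(Q_1\cdots Q_t)\to0$ uniformly, and each row of the product is within $o(1)$ of $\mu_t$. ∎

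For a deterministic policy $\sigma$ of agent $i$, define the *lower probabilities*
$$L_0^\sigma(y,x)=\mathbf 1[y=x],\qquad L_{t+1}^\sigma(y,x)=\min_{p\in\mathcal U_i(y,\sigma(y))}\sum_zp(z)L_t^\sigma(z,x).\tag{5}$$
The reference law is feasible in (5), so $0\le L_t^\sigma\le(Q^\sigma)^t$. In particular, $\sum_xL^\sigma_t(y,x)\le1$.

**Lemma 5.** Let $\beta$ be admissible, let $\sigma$ be a local policy of agent $i$, and let $x\in S_i$ be active.

(a) If $\sigma$ is deterministic, then $\liminf_tL_t^\sigma(y,x)\ge(1-\beta)q^\sigma(x)$ for all $y$.

(b) Let $\tilde Q(y,\cdot)=\sum_a\sigma(a\mid y)p_{y,a}$ with $p_{y,a}\in\mathcal U_i(y,a)$. Every stationary distribution $\tilde q$ of $\tilde Q$ satisfies $\tilde q(x)\le(1+\beta)q^\sigma(x)$.

*Proof:* Write $Q=Q^\sigma$ and $q=q^\sigma$. For deterministic $\sigma$ and fixed $x,t$, the minimizers in (5) give $L_t^\sigma(\cdot,x)=(Q_1\cdots Q_t)(\cdot,x)$, where $Q_k(y,\cdot)\in\mathcal U_i(y,\sigma(y))$. In case (B), part (a) now follows from Lemma 4. So does part (b), by taking every $Q_k$ equal to $\tilde Q$.

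In case (A), (3) and (4) give $L_t^\sigma(y,x)\ge Q^t(y,x)-\kappa\delta\,q(x)$, which proves (a).

For (b), let $H(z)$ be the expected time to hit $x$ from $z$ under $Q$, with $H(x)=0$. The mean return time to $x$ is $1/q(x)$, so
$$(I-Q)H=\mathbf 1-\mathbf 1_x/q(x).\tag{6}$$
Multiplying by $\tilde q$ and using (3), we obtain
$$|1-\tilde q(x)/q(x)|=|\tilde q(\tilde Q-Q)H|\le\delta\max H.$$
It remains to show that $H\le\kappa$. Apply $Q^t$ to (6), subtract the entry at $x$ from the entry at $z$, and sum over $t$. This gives
$$H(z)=\frac1{q(x)}\sum_{t\ge0}\big(Q^t(x,x)-Q^t(z,x)\big)\le\kappa(Q,x).$$
Thus $H\le\kappa$ for deterministic $\sigma$. Maximizing the expected hitting time is a stochastic shortest path problem in which every policy reaches $x$. Such a problem has a deterministic stationary optimal policy [20], so $H\le\kappa$ for randomized $\sigma$ as well. ∎

The next lemma is the key step. The agents' states may be strongly correlated. Even so, the team earns at least as much as independent agents who are each absent with probability $\beta$.

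**Lemma 6.** If $\beta$ is admissible, every deterministic local policy $\pi$ satisfies
$$J(\pi)\ge G\big((1-\beta)\omega^\pi\big).$$

*Proof:* Fix $T$ and run $\pi$ in $\mathcal M$. For $t\le T$, define a random vector $W_i^t\in\mathbb R_+^{V_i}$ by
$$W_i^t(i,x,a)=L^{\pi_i}_{T-t}(s_i^t,x)\,\mathbf 1[a=\pi_i(x)].$$
Its entries sum to at most one.

Reveal each transition one agent at a time. Let $\mathcal F_{t,i}$ be generated by $s^0,\dots,s^t$ and $s_1^{t+1},\dots,s_i^{t+1}$, and put
$$\Phi_{t,i}=G(W_1^{t+1},\dots,W_i^{t+1},W_{i+1}^t,\dots,W_m^t).$$
Given $\mathcal F_{t,i-1}$, the law of $s_i^{t+1}$ is an average of conditional laws, so it belongs to $\mathcal U_i(s_i^t,\pi_i(s_i^t))$. By (5),
$$\mathbf E[W_i^{t+1}\mid\mathcal F_{t,i-1}]\ge W_i^t$$
in every coordinate. All other arguments of $\Phi_{t,i}$ are $\mathcal F_{t,i-1}$-measurable, and $G$ is affine and nondecreasing in block $i$. Hence $\mathbf E[\Phi_{t,i}\mid\mathcal F_{t,i-1}]\ge\Phi_{t,i-1}$.

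At time $T$, the vector $W_i^T$ is the indicator of $(i,s_i^T,a_i^T)$. Chaining the inequalities over $i$ and $t$ therefore gives
$$\mathbf ER(s^T,a^T)=\mathbf EG(W^T)\ge G(W^0).$$
Now let $T\to\infty$. The function $G$ is continuous, nondecreasing and independent of inactive coordinates. By Lemma 5(a), the limit inferior of the right side is at least $G((1-\beta)\omega^\pi)$. Averaging over time completes the proof. ∎

**Lemma 7.** If $\beta$ is admissible, then for every $u\in D$,
$$J^*\le G(u)+(1+\beta)\max_{\omega\in\Omega}\langle\nabla G(u),\omega\rangle .$$

*Proof:* Fix any centralized policy $\pi$. Choose horizons along which the average reward tends to $J(\pi)$ and the expected joint state-action frequencies converge to some $\nu$. Then $J(\pi)=\mathbf E_\nu R$, and
$$\sum_{a'}\nu(s',a')=\sum_{s,a}\nu(s,a)P(s,a,s')\quad\text{for all }s'.$$

Write the marginal of agent $i$ as $\nu_i(y,a)=\tilde q_i(y)\sigma_i(a\mid y)$. Marginalizing the balance equation gives
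$$\tilde q_i=\sum_{y,a}\tilde q_i(y)\sigma_i(a\mid y)p_{y,a},$$
where $p_{y,a}\in\mathcal U_i(y,a)$ by convexity. On pairs of zero frequency, take $p_{y,a}$ to be the reference law.

By Lemma 5(b), $\nu_i(x,a)\le(1+\beta)\omega^{\sigma_i}(i,x,a)$ for every active $x$. Apply Lemma 2(c) to the random set $\{(i,s_i,a_i):i\le m\}$ with $(s,a)\sim\nu$, and then take the supremum over $\pi$. ∎

Let $U=\max_i\max_{\omega\in\Omega_i}\sum_{e\in V_i}\omega_ef(e)$ be the best reference value of one agent acting alone.

**Lemma 8.** If $\beta$ is admissible, then $(1-\beta)U\le J^*$, and Algorithm 1 satisfies
$$\mathbf EG(u^K)\ge\big(1-e^{-b/(1+\beta)}\big)J^*-b\epsilon U.$$

*Proof:* The value $U$ is attained by a deterministic policy of some agent. Give the other agents arbitrary deterministic local policies. Lemma 6 and the monotonicity of $G$ then give $J^*\ge(1-\beta)U$.

Condition on $u=u^{k-1}$. Put $w=\nabla G(u)$ and $\xi=\max_{e:f(e)>0}|\tilde w_e-w_e|/f(e)$. Each sample for $e$ lies in $[0,f(e)]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
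$$\mathbf E\xi\le\sqrt{\ln(2|V|)/(2N)}\le\epsilon/(4m).$$
Every $\omega\in\Omega$ satisfies $|\langle\tilde w-w,\omega\rangle|\le\xi mU$, and $\omega^{\pi^k}$ maximizes $\langle\tilde w,\cdot\rangle$ on $\Omega$. By Lemma 7,
$$\mathbf E\langle w,\omega^{\pi^k}\rangle\ge\frac{J^*-G(u)}{1+\beta}-\frac{\epsilon U}2 .$$
Integrating Lemma 2(d) along the step gives
$$G(u^k)-G(u)\ge h\langle w,\omega^{\pi^k}\rangle-h^2m^2U/2 .$$
Since $hm^2\le\epsilon$, the gaps $\Delta_k=J^*-\mathbf EG(u^k)$ satisfy
$$\Delta_k\le\Big(1-\frac h{1+\beta}\Big)\Delta_{k-1}+h\epsilon U.$$
Iterating from $\Delta_0=J^*$ proves the claim. ∎

These lemmas yield the main result. Expectations are over the random choices of the algorithm.

**Theorem 1.** Let $\hat\pi$ be the output of Algorithm 1.

(a) Suppose that $\mathcal M$ is $\delta$-dependent with $\kappa\delta\le\beta<1$, or relatively $\rho$-dependent with $16n^3\rho\le\beta<1$. With $b=1-\beta$,
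$$\mathbf EJ(\hat\pi)\ge\Big(1-\exp\Big(-\frac{1-\beta}{1+\beta}\Big)-\epsilon\Big)J^*.$$

(b) With $b=1$, which requires no knowledge of $\beta$, every admissible $\beta$ satisfies
$$\mathbf EJ(\hat\pi)\ge\Big((1-\beta)\big(1-e^{-1/(1+\beta)}\big)-\epsilon\Big)J^*.$$

(c) Let $\mathcal M$ be $\delta$-dependent, for any $\delta$. Suppose, as in [1], that every deterministic stationary joint policy induces an ergodic chain. Let $\bar\lambda$ be the largest value of $\Lambda_1(Z^\#)$ over these chains. With $b=1$,
$$\mathbf EJ(\hat\pi)\ge(1-1/e-\epsilon)J^*-2R_{\max}\bar\lambda m\delta .$$

*Proof:* Condition on everything before Step 3. The blocks of $\omega^{\hat\pi}$ are then independent, and its mean is $u^K/b$. Since $G$ is affine in each block, Lemma 6 gives
$$\mathbf EJ(\hat\pi)\ge\mathbf EG\big((1-\beta)u^K/b\big).$$
For $b=1-\beta$, Lemma 8 gives (a). For $b=1$, Lemmas 2(b) and 8 give (b).

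For (c), we may assume $\epsilon<1-1/e$. Let $\hat J$ and $\hat J^*$ refer to the MMDP with kernel $\prod_i\hat P_i$. The value $\beta=0$ is admissible for that MMDP, and the inputs of the algorithm are the same. Thus (a) gives $\mathbf E\hat J(\hat\pi)\ge(1-1/e-\epsilon)\hat J^*$.

Coupling the agents' next states one at a time shows that corresponding rows of the two joint kernels are within total variation distance $m\delta$. By Lemma 1, $|J(\pi)-\hat J(\pi)|\le R_{\max}\bar\lambda m\delta$ for every deterministic stationary $\pi$. Apply this to $\hat\pi$ and to a deterministic stationary optimal policy of $\mathcal M$, which exists by [19]. ∎

## VI. Worst-Case Examples

We present two families of instances. In both, an algorithm knows the reference kernels and the dependence parameters. It may make polynomially many adaptive queries, each returning a value $f(X)$ or an entire row $P(s,a,\cdot)$. It outputs a possibly randomized local policy. Asymptotic notation refers to $m\to\infty$ with the other parameters fixed.

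### A. Tightness of the Ratio

**Theorem 2.** Fix $\kappa\ge3$, $0<\delta\le1/\kappa$ and $\epsilon>0$. No such algorithm guarantees $\mathbf EJ(\hat\pi)\ge(\alpha(\kappa\delta)+\epsilon)J^*$ on all $\delta$-dependent MMDPs with sensitivity $\kappa$. This holds with three states and $m$ actions per agent, and even if $J^*$ is replaced by the value of the best local policy.

*Proof:* The instances look transition independent to the algorithm, but spend almost all their time in a hidden region where the dynamics differ.

Put $\beta=\kappa\delta$ and fix $0<\eta\le\beta/3$. Let $p=(1-\eta)/(1+\beta)\ge1/3$ and $r=1/(\kappa p)\le1$. Take $S_i=\{0,+1,-1\}$ and $A_i=\{1,\dots,m\}$, and start every agent at $0$. Draw $a^*\in A$ and $c\in\{\pm1\}^m$ independently and uniformly. The hidden region is
$$\mathcal H=\Big\{s:\sum_ic_is_i\ge m^{2/3}\Big\}.$$

*Dynamics.* Given $(s,a)$, the agents move independently. Each keeps its state with probability $1-r$ and otherwise redraws it as follows.

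- If $s\notin\mathcal H$, agent $i$ draws $0$ with probability $p$, and each of $\pm1$ with probability $(1-p)/2$.
- If $s\in\mathcal H$, agent $i$ draws $0$ with probability $p_i$, and $\pm c_i$ with probability $(1-p_i)/2\pm\eta/4$. Here $p_i=(1+\beta)p$ if $a_i=a_i^*$, and $p_i=(1-\beta)p$ otherwise.

For fixed $(s_i,a_i)$ there are only two conditional laws. Since $\eta/4\le\beta p/2$, their total variation distance is $r\beta p=\delta$. The law outside $\mathcal H$ is the reference kernel. Only state $0$ will be active, so the sensitivity is $p^{-1}\sum_{t\ge0}(1-r)^t=\kappa$.

*Reward.* For $X\subseteq V$, let $k$ count the elements of $X$ with state $0$, and let $j$ count those of the form $(i,0,a_i^*)$. Put $\ell=\lceil\eta m\rceil$ and $d=\max\{j-\ell,0\}$. Define
$$f(X)=\min\big\{1-\eta,\ 1-(1-1/m)^{k-d}(1-d/m)\big\}.$$
Before truncation, a new element $(i,0,a_i^*)$ gains $\frac1m(1-1/m)^{k-d}$. Any other new element with state $0$ gains $(1-d/m)$ times this amount. Both $k-d$ and $d$ are nondecreasing in $X$, so these gains are nonnegative and nonincreasing. Truncation preserves monotonicity and submodularity, so $f$ has both properties.

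Let $g(k)=1-(1-1/m)^k$ and $f_0(X)=\min\{1-\eta,g(k)\}$. Directly from the definition,
$$(j-\ell)/m\le f(X)\le g(k)+j/m.\tag{7}$$
Bernoulli's inequality gives $f\ge f_0$. Hence $f(X)=f_0(X)$ whenever $j\le\ell$ or $k\ge m\ln(1/\eta)$.

*Time spent in $\mathcal H$.* From a state in $\mathcal H$, the next value of $\sum_ic_is_i$ has mean at least $r\eta m/2$. By Hoeffding's inequality, the probability of leaving $\mathcal H$ in one step is at most $p_{\rm out}=e^{-\Omega(m)}$.

From a state outside $\mathcal H$, the process follows the reference dynamics until it enters $\mathcal H$. Under those dynamics, all agents redraw within $m$ steps with probability at least $1/2$ for large $m$. On that event, the final values $c_is_i$ are independent and symmetric. The final state lies in $\mathcal H$ if the first $\lceil m^{2/3}\rceil$ of these values equal $1$ and the rest have a nonnegative sum. So the process enters $\mathcal H$ within $m$ steps with probability at least
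$$p_{\rm in}=\tfrac14\big((1-p)/2\big)^{\lceil m^{2/3}\rceil}.$$
It follows that $\Pr(s^{t+m}\notin\mathcal H)\le(1-p_{\rm in})\Pr(s^t\notin\mathcal H)+mp_{\rm out}$. Uniformly over policies,
$$\limsup_t\Pr(s^t\notin\mathcal H)\le mp_{\rm out}/p_{\rm in}=o(1).\tag{8}$$

*The optimum.* By flow balance, an agent's long-run frequency of state $0$ equals the long-run mean of the probability that a redraw gives $0$. For the local policy that always plays $a^*$, this is $1-\eta-o(1)$ by (8). By (7), that policy has value at least $1-2\eta-o(1)$.

*The algorithm.* Run the algorithm on the instance with kernel $\prod_i\hat P_i$ and reward $f_0$. Its queries and its output $\pi$ are independent of $(a^*,c)$. A fixed state lies in $\mathcal H$ with probability at most $e^{-m^{1/3}/2}$. For a fixed $X$ with $k<m\ln(1/\eta)$, the count $j$ is a sum of independent indicators with total mean $k/m$. Hence $\Pr(j>\ell)\le(\ln(1/\eta))^\ell/\ell!$. By a union bound, with probability $1-o(1)$ the algorithm receives the same answers on the hidden instance and also outputs $\pi$ there.

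Put $Z=\sum_i\sum_y\pi_i(a_i^*\mid y)$, so that $\mathbf EZ=3$. At each time, the expected number of agents playing $a_i^*$ is at most $Z$. By (8), the long-run mean number of agents in state $0$ is at most $(1-\beta)pm+Z+o(m)$. Since $g$ is concave and increasing, (7) gives
$$\mathbf EJ(\pi)\le g\big((1-\beta)pm+3+o(m)\big)+3/m\le\alpha(\beta)+o(1).$$
Rewards are at most one, so the actual output obeys the same bound up to $o(1)$. For some fixed $(a^*,c)$, the ratio is therefore at most $\alpha(\beta)/(1-2\eta)+o(1)$. Take $\eta$ small and then $m$ large. ∎

### B. Dependence on the Number of Local States

Case (B) cannot be made independent of $n$. Fix $n\ge2$ and $\rho\in(0,1)$. Let $S_i=\{0,\dots,n-1\}$ and $|A_i|=2n$, and draw $a^*\in A$ uniformly. Each agent independently either advances from $y$ to $\min\{y+1,n-1\}$ or resets to $0$. It advances with probability $(1+\rho)/2$ if the joint action is $a^*$, and with probability $(1-\rho)/2$ otherwise. With reference probability $1/2$, this MMDP is relatively $\rho$-dependent. The reward counts the agents in state $n-1$.

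Polynomially many queries miss $a^*$ with probability $1-o(1)$. A local policy chosen independently of $a^*$ plays it at any step with probability at most $\prod_i\sum_y\pi_i(a_i^*\mid y)$, and this bound has mean $2^{-m}$. An agent is in state $n-1$ exactly when its last $n-1$ moves were advances. The ratio is therefore at most $\big(\frac{1-\rho}{1+\rho}\big)^{n-1}+o(1)$.

A constant ratio thus requires $\rho=O(1/n)$, while Theorem 1 provides one for $\rho\le1/(32n^3)$. We have not determined the best exponent.

## VII. Conclusions

Weak transition dependence costs a factor that does not grow with the size of the team. For $\delta$-dependent MMDPs with sensitivity $\kappa\ge3$ and $0<\kappa\delta\le1$, the approximation threshold for local policies computed with polynomially many queries is exactly $\alpha(\kappa\delta)$. Under relative dependence, the guarantee involves only $\rho$ and the number of local states. The best power of $n$ in that guarantee remains open, as does the extension to policies that observe a shared environment state.

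## Appendix

We use two published inequalities.

*Rational Bernstein inequality* [21], [22]. Let $|\lambda_1|,\dots,|\lambda_k|<1$, and let $\psi(\zeta)$ be a polynomial of degree at most $k$ divided by $\prod_j(1-\lambda_j\zeta)$. For $|\zeta|=1$,
$$|\psi'(\zeta)|\le B(\zeta)\max_{|\xi|=1}|\psi(\xi)|,\qquad B(\zeta)=\sum_{j=1}^k\frac{1-|\lambda_j|^2}{|1-\lambda_j\zeta|^2}.\tag{9}$$
The case in which some $\lambda_j=0$ follows by continuity. Each summand of $B$ is a Poisson kernel, so $B$ has mean $k$ on the unit circle.

*Hardy's inequality* [23, Section 3.6], applied to a derivative. If $\psi(\zeta)=\sum_tc_t\zeta^t$ is analytic on a neighborhood of the closed unit disc, then
$$\sum_{t\ge1}|c_t|\le\frac12\int_0^{2\pi}|\psi'(e^{\mathrm i\theta})|\,d\theta.\tag{10}$$

We also need a geometric estimate.

**Lemma 9.** Let $n\ge2$, and suppose that $\zeta=e^{\mathrm i\theta}$ is not a root of unity. Let $F_1,\dots,F_n$ lie in the closed unit disc, with $\zeta^{-1}F_z\in\operatorname{conv}\{1,F_1,\dots,F_n\}$ for every $z$. Then every probability vector $p$ satisfies
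$$\sum_zp_z|1-F_z|\le2(n+1)\Big|1-\sum_zp_zF_z\Big|.$$

*Proof:* Put $\tau=3/(2(n+1))$, and note that $\operatorname{Re}(1-F_z)\ge0$. Suppose first that $\operatorname{Re}(e^{-\mathrm i\tau}(1-F_z))\ge0$ for all $z$. Then each nonzero $1-F_z$ has argument in $[\tau-\pi/2,\pi/2]$, so
$$\operatorname{Re}\big(e^{-\mathrm i\tau/2}(1-F_z)\big)\ge\sin(\tau/2)|1-F_z|\ge\frac{|1-F_z|}{2(n+1)}.$$
Averaging with $p$ proves the claim. The same argument applies with $-\tau$ in place of $\tau$.

If neither case holds, there are points $F^+,F^-$ among the $F_z$ with $\operatorname{Re}(e^{\mp\mathrm i\tau}F^\pm)>\cos\tau$. We derive a contradiction. Define the support functions
$$h_0(\phi)=\max_z\operatorname{Re}(e^{-\mathrm i\phi}F_z),\qquad h(\phi)=\max\{h_0(\phi),\cos\phi\}.$$
The point $F^+$ lies in the convex hull of the arc $\{e^{\mathrm is}:0\le s\le2\tau\}$. Hence $h_0(\phi)\ge\cos2\tau$ for $0\le\phi\le\tau$. Also $\arg(F^+-1)\in[\pi/2,\pi/2+\tau]$, so $h_0(\phi)\ge\cos\phi$ for $\tau\le\phi\le\pi$. Using $F^-$ for negative angles, we obtain $h_0\ge\min\{h,\cos2\tau\}$ everywhere.

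The convex hull hypothesis gives $h(\phi-\theta)\ge h_0(\phi)$. Thus the closed set $\{\phi:h(\phi)\ge\cos2\tau\}$ is mapped into itself by rotation through $-\theta$. It contains $0$, whose orbit is dense, so it is the whole circle.

On the other hand, some direction $\phi$ has angular distance at least $\pi/(n+1)$ from all nonzero points among $1,F_1,\dots,F_n$. In that direction $h(\phi)\le\cos(\pi/(n+1))<\cos2\tau$, a contradiction. ∎

*Proof of Lemma 3:* The claim is trivial for one state, so assume that $Q$ has exactly $n\ge2$ states. Put
$$d_t(y,z)=Q^t(z,x)-Q^{t+1}(y,x),\qquad\Psi(\zeta)=\sum_{t\ge0}d_t\zeta^t.$$
For an array $d$, use the seminorm $\|d\|=q(x)^{-1}\sum_{y,z}q(y)Q(y,z)|d(y,z)|$. We must show that $\sum_t\|d_t\|\le8n^3$.

The zero-sum row vectors form a $Q$-invariant space of dimension $n-1$. The eigenvalues $\lambda_1,\dots,\lambda_{n-1}$ of $Q$ on this space lie in the open unit disc. Since $d_t(y,z)=(\mathbf 1_z^\top-Q(y,\cdot))Q^t\mathbf 1_x$, each entry of $\Psi$ is a polynomial of degree at most $n-2$ divided by $\prod_j(1-\lambda_j\zeta)$.

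We first show that
$$\|\Psi(\zeta)\|\le n(2n+5)\qquad\text{for }|\zeta|=1.\tag{11}$$
By continuity, we may assume that $\zeta$ is not a root of unity. Let $v=(I-\zeta Q)^{-1}\mathbf 1_x$, so that $\Psi_{yz}(\zeta)=v(z)-(Qv)(y)$.

Fix $y$. Let $(X_t)$ be the chain with matrix $Q$, and let $T_y\ge0$ be its hitting time of $y$. Define
$$g(z)=\mathbf E_z\sum_{t<T_y}\zeta^t\mathbf 1[X_t=x],\qquad F_z=\mathbf E_z\zeta^{T_y+1},\qquad F=\sum_zQ(y,z)F_z.$$
Stopping the equation $v=\mathbf 1_x+\zeta Qv$ at $T_y$ gives
$$v(z)=g(z)+\zeta^{-1}F_zv(y),\qquad(1-F)v(y)=\mathbf 1[y=x]+\zeta(Qg)(y).$$
The expected number of visits to $x$ in one excursion from $y$ is $r=q(x)/q(y)$. Hence $\mathbf 1[y=x]+(Q|g|)(y)\le r$, and so $|1-F||v(y)|\le r$.

We have $\zeta^{-1}F_y=1$, and $\zeta^{-1}F_z=\sum_{z'}Q(z,z')F_{z'}$ for $z\ne y$. Lemma 9 therefore applies, and gives
$$\sum_zQ(y,z)|F_z-F|\le(2n+3)|1-F|.$$
Consequently,
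$$\sum_zQ(y,z)|\Psi_{yz}(\zeta)|\le2(Q|g|)(y)+|v(y)|\sum_zQ(y,z)|F_z-F|\le(2n+5)r.$$
Multiplying by $q(y)/q(x)=1/r$ and summing over $y$ proves (11).

Next fix $\zeta_0$ on the unit circle. Choose numbers $c_{yz}$ of modulus one with $c_{yz}\Psi_{yz}'(\zeta_0)=|\Psi_{yz}'(\zeta_0)|$. Apply (9) to the scalar function $q(x)^{-1}\sum_{y,z}q(y)Q(y,z)c_{yz}\Psi_{yz}$. By (11),
$$\|\Psi'(\zeta_0)\|\le n(2n+5)B(\zeta_0),$$
where $B$ has mean $n-1$. Applying (10) to each entry and summing gives
$$\sum_{t\ge1}\|d_t\|\le\pi n(n-1)(2n+5).$$
Finally, $\|d_0\|\le2$ by stationarity, and $(n-1)(2n+5)\le2.45n^2$. The total is at most $2+2.45\pi n^3\le8n^3$ for $n\ge2$. ∎
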